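# Communication Complexity of Primal Feasible Resource Allocation with Individual Prices

Claude

*Autonomous unpublished manuscript*

***Abstract*—A supplier that broadcasts bits and measures only the total consumption can allocate one resource to accuracy $\epsilon$ with $\mathcal O(\log(1/\epsilon))$ bits. Magnússon et al. showed that polynomially many bits are needed if no iterate may overload the resource. In their model, all users decode the same price from the broadcast. We ask how much of the loss is caused by this convention.**

**We consider $N\ge4$ price-taking users with $\mu$-strongly concave utilities and marginal utilities at most $P$, exact measurements, and at least one bit per iteration. Suppose that every user's optimal allocation leaves at least $\sigma\ge0$ of the spare capacity, and let $\rho=P/(\mu\max\{\epsilon,\sigma\})\ge8$ and $\ell=\log(NP/(\mu\epsilon))$. With a common price, the complexity is $\Theta(NP/(\mu\epsilon))$, even if failure is allowed with probability $1/4$. With individual prices and no failures, it is $\Theta(N\rho+\ell)$. Thus feasibility is compatible with exponentially small error whenever $\sigma>0$. We also determine the complexity, up to absolute constants, for every failure probability $\delta\le\rho^{-3}$. In particular, for fixed $P$, $\mu$ and $\epsilon$, a failure probability of $1/N$ reduces the number of bits from $\Theta(N)$ to $\Theta(\log N)$.**

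## I. INTRODUCTION

Prices are a standard way to share a resource among users with private preferences [1], [2]. In power and communication networks, the users often consume while the price is still being adjusted. A trial price that is too low then causes a physical overload. The search for the right price must therefore be safe as well as short.

Communication complexity measures the length of such a search in bits [3], [4]. Magnússon, Enyioha, Li, Fischione and Tarokh [5] studied it for a supplier that broadcasts to $N$ users and observes their total consumption. They showed that bisection is optimal when overloads are permitted. For primal feasible schemes, they bounded the error after $b$ bits by $\mathcal O(1/\sqrt b)$ and ruled out $\mathcal O(1/b^a)$ for every $a>1$. They concluded that feasibility must be traded against speed.

In the implementation in [5], each user stores its own copy of the price and updates it from the broadcast bits. The copies agree only because the users have identical decoders. *Is feasibility still expensive if the copies may differ during the search?* This change needs no new channel and no new measurement.

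Several papers study feasible price iterations. Linear convergence is obtained in [6] under additional structure on the problem. The safe dual gradient method in [7] handles several resources with regret $\mathcal O(\sqrt T)$. The method in [8] uses individual prices and has regret $\mathcal O(\log T)$, but it observes each user's demand, sends real numbers, and needs utilities with Lipschitz second derivatives. The one-bit method in [9] maintains feasibility by updating the allocations directly over a two-way network.

The works closest in spirit to our question are [10] and [11]. In [10], random perturbations of a common price smooth the aggregate load of deferrable consumers. In [11], price differentiation removes a regret barrier in two-sided markets. Neither concerns the number of bits needed to search without overload. To our knowledge, the bounds in [5] are the best available for that problem.

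### A. Contributions of This Work

We find the complexity of primal feasible allocation with common and with individual prices. Let $\rho$ and $\ell$ be as in the abstract, with $N\ge4$ and $\rho\ge8$. Let $\delta$ bound the probability of an overload or an inaccurate final allocation.

| Prices | Failure probability | Bits, up to absolute constants |
|---|---|---|
| Common | $0\le\delta\le1/4$ | $NP/(\mu\epsilon)$ |
| Individual | $\delta=0$ | $N\rho+\ell$ |
| Individual | $0<\delta\le\rho^{-3}$ | $\rho\min\left\{N,\dfrac{\log(\rho/\delta)}{\log\left(2+\rho\log(\rho/\delta)/\log(N\rho)\right)}\right\}+\ell$ |

The first row is elementary and closes the gap between $1/b$ and $1/\sqrt b$ in [5]. The second shows that individual prices remove the polynomial dependence on $1/\epsilon$, unless one user takes essentially all of the spare capacity. The third is our main result. It shows that private coins also remove the linear dependence on $N$, and it gives the cost of each level of reliability. For $\rho^{-3}<\delta\le1/4$ the upper bound still holds, but we prove a matching lower bound only in the ranges of Corollary 1.

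All our schemes end with a common price. Their intermediate allocations need not be near-optimal, and we make no claim about regret.

The proofs borrow several ideas. Counting transcripts and hiding demand below the prices tried so far come from [5]. Our random delays are related to the exponential shifts of [12]. Geometric sampling rates are familiar from radio networks [13], and the rechecking of provisional comparisons from noisy search [14].

### B. Notation and Definitions

We write $z^+=\max\{z,0\}$, and $\|\cdot\|$ is the Euclidean norm. Logarithms are natural unless a base is shown. Constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

## II. PROBLEM FORMULATION AND RELATED BACKGROUND

Section II-A recalls the problem class. Section II-B extends the communication model to individual prices, and Section II-C defines the complexity measures.

### A. Resource Allocation and Demand Functions

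The class $\mathcal R_{\mu,N,P}$ of [5] consists of the problems

$$\text{maximize }\sum_{i=1}^N U_i(x_i)\quad\text{subject to }\sum_{i=1}^N x_i\le C,\quad x_i\in[m_i,M_i],$$

where each $U_i$ is differentiable and $\mu$-strongly concave, $U_i'(m_i)\le P$, and $\sum_i m_i\le C\le\sum_iM_i$. We translate the variables so that $m_i=0$. From now on, $C$ is the spare capacity that remains after the minimum demands are served.

At price $p\in[0,P]$, user $i$ consumes
$$x_i(p)=\operatorname*{argmax}_{x\in[0,M_i]}\ U_i(x)-px .$$
This function is nonincreasing and $1/\mu$-Lipschitz, and $x_i(P)=0$ [5, proofs of Lemmas 2 and 5]. Put
$$X(p)=\sum_ix_i(p),\qquad p^\star=\min\{p\in[0,P]:X(p)\le C\}.$$
Since $p^\star(C-X(p^\star))=0$, the optimal allocation is $\mathbf x^\star=\mathbf x(p^\star)$.

**Definition 1.** *The* headroom *of a problem is $C-\max_ix_i^\star$. We denote by $\mathcal R^\sigma$ the set of problems in $\mathcal R_{\mu,N,P}$ with headroom at least $\sigma$.*

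Thus $\mathcal R^0$ is the whole class. The headroom is zero only if a single user receives all the spare capacity.

### B. Communication Model and Algorithms

**Definition 2.** *A* scheme *has a horizon $T$, message alphabets of sizes $2^{r(0)},\dots,2^{r(T-1)}\ge2$, and a random seed $\omega$. At iteration $t=0,\dots,T$:*

1. *User $i$ computes a price $p_i(t)\in[0,P]$ from $i$, $\omega$ and the earlier messages, and consumes $x_i(p_i(t))$.*
2. *The supplier measures the slack $d_t=C-\sum_ix_i(p_i(t))$.*
3. *If $t<T$, the supplier broadcasts a message computed from $\omega,d_0,\dots,d_t$.*

*The scheme uses $b=\sum_tr(t)$ bits. It has a* common price *if $p_1(t)=\dots=p_N(t)$ always.*

The decoders do not depend on the utilities or on $C$. Hence users cannot signal through their consumption or ration it. The quantization schemes of [5] are deterministic common-price schemes. Our lower bounds allow everyone to see $\omega$, whereas our upper bounds use only coins that are private to each user.

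### C. Communication Complexity

A run *fails* if $d_t<0$ for some $t$, or if the allocation at iteration $T$ is more than $\epsilon$ away from $\mathbf x^\star$ in Euclidean norm.

**Definition 3.** *$\mathcal E^{\rm Ind}(\epsilon,\sigma,\delta)$ is the least number of bits used by a scheme that fails with probability at most $\delta$ on every problem in $\mathcal R^\sigma$. The quantity $\mathcal E^{\rm Com}(\epsilon,\sigma,\delta)$ is defined in the same way for common-price schemes.*

As in the $b$-complexity of [5], accuracy is measured at a fixed horizon. Throughout, we set
$$h=\max\{\epsilon,\sigma\},\qquad \rho=\frac P{\mu h},\qquad n=\log(N\rho),\qquad \ell=\log\frac{NP}{\mu\epsilon},$$
and we assume that
$$N\ge4,\qquad\rho\ge8,\qquad0\le\delta\le1/4. \tag{1}$$
Note that $n\le\ell$. When overloads are permitted, the complexity is $\Theta(\ell)$ [5, Theorem 1].

## III. COMMUNICATION COMPLEXITY OF COMMON AND INDIVIDUAL PRICES

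Section III-A states the first two results. Sections III-B and III-C give the lower and upper bounds behind them.

### A. The Cost of a Common Price

**Theorem 1.** *Under* (1), *$\mathcal E^{\rm Com}(\epsilon,\sigma,\delta)=\Theta(NP/(\mu\epsilon))$.*

*Proof:* Combine Lemma 1 with Lemma 3 for $a=\epsilon$ and Lemma 8. ∎

In particular, the primal feasible $b$-complexity of [5] for the primal error is $\Theta(NP/(\mu b))$ when $b\ge N\ge4$. Neither headroom nor randomization improves this rate.

**Theorem 2.** *Under* (1), *$\mathcal E^{\rm Ind}(\epsilon,\sigma,0)=\Theta(N\rho+\ell)$. The upper bound is attained by a deterministic scheme.*

*Proof:* With $\delta=0$, Lemma 2-c) forces $K>N$, so $b=\Omega(N\rho)$ by (3). Lemma 2-a) gives $b=\Omega(\ell)$. The upper bound follows from Lemma 3 with $a=h/5$ and Lemma 4. ∎

### B. Lower Bounds

The hard problems are built from the following users.

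**Example 1.** *A user with* threshold *$\theta_i\in[0,P]$ has $U_i(x)=\theta_ix-\mu x^2/2$ on $[0,P/\mu]$. Its demand is $x_i(p)=(\theta_i-p)^+/\mu$.*

Fix a scheme with $b$ bits and failure probability at most $\delta$ on $\mathcal R^\sigma$. Put $S=\lfloor b\rfloor+1$. By repeating the last prices, we may assume that the iterations are $t=0,\dots,S-1$.

For a fixed seed, the *null run* is the run in which all thresholds are zero. Let $p_i(t)$ denote its prices, and put $z_i(t)=\min_{t'\le t}p_i(t')$ and $z_i(-1)=P$. Induction on the iterations gives the following property.

> **(I)** If $\theta_i\le z_i(t-1)$ for every threshold user, then the prices up to and including iteration $t$ are those of the null run.

**Lemma 1.** *A common-price scheme satisfies $b\ge NP/(24\mu\epsilon)$.*

*Proof:* Give users 1 and 2 the utility $Px-\mu x^2/2$ on $[0,\sigma]$, give the others thresholds at most $3P/4$, and set $C=2\sigma+2\epsilon$. Then $p^\star\le3P/4$. Users 1 and 2 both receive $\sigma$ at the optimum, so the problem is in $\mathcal R^\sigma$.

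If $\theta_3=2\mu\epsilon\le P/4$ is the only nonzero threshold, then $x_3^\star=2\epsilon$. By (I), the scheme fails on this problem unless the null price falls below $P/4$. The null price therefore does so with probability at least $3/4$.

Fix such a seed, and give users $3,\dots,N$ one threshold $\theta$, uniform on $[P/4,3P/4]$. By (I), the first null price below $\theta$ is actually used. It causes an overload unless it is within $2\mu\epsilon/(N-2)$ of $\theta$. There are at most $S$ null prices, so
$$\frac14\ge\frac34\left(1-\frac{4S\mu\epsilon}{(N-2)P}\right).$$
Thus $S\ge(N-2)P/(6\mu\epsilon)>2$, and $b\ge S/2$ gives the claim. ∎

**Lemma 2.** *Let $K=\lfloor24S/\rho\rfloor+1$. Every scheme satisfies the following.*

*a) $b=\Omega(\ell)$ and $b\le S\le2b$.*

*b) $S\ge\rho/6$.*

*c) If $K\le N$, then*
$$\delta\ge\tfrac12(17NS)^{-(K+2)}. \tag{2}$$

Part b) implies that
$$5\le K\le30S/\rho. \tag{3}$$

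*Proof:* a) Give every user threshold $P$ and let $C\in[2h,NP/\mu]$. Then $x_i^\star=C/N$, and the headroom is at least $h$. Capacities spaced $3\sqrt N\epsilon$ apart give at least $\sqrt NP/(4\mu\epsilon)$ problems whose optima are at least $3\epsilon$ apart.

For each seed there are at most $2^b$ final allocations, and each is accurate for at most one of these problems. Averaging over seeds gives $2^b\ge\frac3{16}\sqrt NP/(\mu\epsilon)\ge3$, which proves a).

For the remaining parts, let all users be threshold users and set $C=3h$. Two kinds of problems lie in $\mathcal R^\sigma$:

- those whose two largest thresholds are equal, since then $\max_ix_i^\star\le C/2$;
- those whose only nonzero threshold is $\theta_i=2\mu\epsilon$, for which $x_i^\star=2\epsilon$.

The second kind and (I) show that $\Pr[z_i(S-1)\ge P/4]\le1/4$ for each $i$.

b) Give all users one threshold $\theta$, uniform on $[P/4,P]$. Suppose that $z_1(S-1)<P/4$. The first iteration with $\min_ip_i(t)<\theta$ causes an overload unless $\theta-\min_ip_i(t)\le3\mu h$. Hence $\frac14\ge\frac34(1-4S/\rho)$.

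c) Call a seed *descending* if more than $N/2$ users have $z_i(S-1)<P/4$. By Markov's inequality, a seed is descending with probability at least $1/2$. Fix such a seed.

For a vector $z$, let $\tilde z$ be obtained by lowering its largest entry to the second largest, and put $\Psi(z)=\sum_i\tilde z_i$. The function $\Psi$ is nondecreasing in each coordinate. It falls by at least $3NP/8$ during the null run, so for some $t$,
$$\Psi(z(t-1))-\Psi(z(t))\ge\frac{3NP}{8S}.$$
Put $e_i=(\tilde z_i(t-1)-p_i(t))^+$ and $y=\tilde z(t-1)-e$. Then $y\le z(t)$, and the two largest entries of $y$ differ by at most $\max_ie_i$. Therefore
$$\Psi(z(t))\ge\Psi(y)\ge\Psi(z(t-1))-2\sum_ie_i .$$
It follows that the $K$ largest $e_i$ have sum at least $3KP/(16S)$.

Select these $K$ users, together with two users that maximize $\tilde z_i(t-1)$. Give each selected user the threshold $\tilde z_i(t-1)$, rounded down to a multiple of $P/(16S)$. Give the others threshold zero. The two largest thresholds are equal, and by (I) the load at iteration $t$ is at least $KP/(8\mu S)>3h=C$.

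As the seed varies, this construction produces at most $(N(16S+1))^{K+2}$ problems. Every descending seed fails on one of them, so a union bound gives (2). ∎

### C. Upper Bounds

**Definition 4.** *A price $u$ is* $a$-clearing *if $X(u)\le C$ and either $u=0$ or $X(u)\ge C-a$.*

Such a price gives an allocation within $a$ of the optimum (Lemma 8). By a *clearing procedure* we mean a scheme with one bit per iteration that outputs a clearing price known to all users. It must accept any $C\ge0$ and any nonincreasing $1/\mu$-Lipschitz demands that vanish at $P$. It fails if it causes an overload or gives a wrong output. We can run it on a subset of the users by holding the others at price $P$.

**Lemma 3.** *A deterministic common-price procedure finds an $a$-clearing price with $\lceil NP/(\mu a)\rceil$ bits and never fails.*

*Proof:* Start at $P$. Whenever the slack exceeds $a$, lower the price by $\mu a/N$, stopping at zero. Each such step adds at most $a$ to the load. ∎

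With individual prices, this slow search is needed only down to the scale of the headroom.

**Lemma 4.** *Suppose that a procedure finds an $(h/5)$-clearing price with $b_0$ bits and failure probability at most $\delta/4$. Then $\mathcal E^{\rm Ind}(\epsilon,\sigma,\delta)\le4b_0+\mathcal O(\ell)$.*

*Proof:* Run the procedure to obtain a price $u$. If $\sigma\le\epsilon$ or $u=0$, we are done by Lemma 8. Otherwise $h=\sigma\le C$ and $C-\sigma/5\le X(u)\le C$.

**Step 1: Form three groups.** Find the least $i_0$ with $\sum_{i\le i_0}x_i(u)\ge C/2$ by binary search. Each probe gives price $u$ to an initial segment of the users and price $P$ to the rest, so it is feasible. This takes $\mathcal O(\log N)$ bits.

The groups are $\{i<i_0\}$, $\{i_0\}$ and $\{i>i_0\}$. Write $X_{\mathcal G}$ for the demand of group $\mathcal G$. Since $x_{i_0}(u)\le x^\star_{i_0}\le C-\sigma$, every group satisfies
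$$X_{\mathcal G}(u)\le\max\{C/2,\ C-\sigma\}\le C-\sigma/2 .$$

**Step 2: Explore each group alone.** Run the procedure on each group with the full capacity $C$, obtaining $u_{\mathcal G}$. If $u_{\mathcal G}>0$, then $X_{\mathcal G}(u_{\mathcal G})-X_{\mathcal G}(u)\ge3\sigma/10$. In that case $u_{\mathcal G}<u$ and $X(u_{\mathcal G})\ge X(u)+3\sigma/10>C$. Hence $u_{\mathcal G}\le p^\star$ in all cases.

**Step 3: Bisect.** The interval $[\max_{\mathcal G}u_{\mathcal G},\,u]$ contains $p^\star$. At every price $p$ in it, each group alone is feasible. Three feasible iterations therefore reveal $X(p)$, even when $X(p)>C$.

After $\lceil\log_2(P\sqrt N/(\mu\epsilon))\rceil$ bisection steps, the upper endpoint is feasible and within $\mu\epsilon/\sqrt N$ of $p^\star$. All users adopt it, and the error is at most $\epsilon$. ∎

## IV. PRIMAL FEASIBILITY WITH HIGH PROBABILITY

The factor $N$ in Theorem 2 guards against all users starting to consume in the same iteration. Private coins can make such a coincidence unlikely. This section determines how many bits they save.

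### A. Communication Complexity of Randomized Schemes

For $\delta>0$, define
$$\lambda=\log\frac\rho\delta,\qquad\Gamma=2+\frac{\rho\lambda}{n},\qquad\Phi=\rho\min\left\{N,\frac\lambda{\log\Gamma}\right\}.$$

**Theorem 3.** *Under* (1) *with $\delta>0$, the complexity $\mathcal E^{\rm Ind}(\epsilon,\sigma,\delta)$ is $\mathcal O(\Phi+\ell)$ and $\Omega(\rho+\ell)$. If also $\delta\le\rho^{-3}$, then*
$$\mathcal E^{\rm Ind}(\epsilon,\sigma,\delta)=\Theta(\Phi+\ell).$$

*Proof:* See Appendix B-A. ∎

**Corollary 1.** *Assume* (1) *and $\delta>0$.*

*a) If $\rho\log(\rho/\delta)\le\ell$, then $\mathcal E^{\rm Ind}(\epsilon,\sigma,\delta)=\Theta(\ell)$.*

*b) If $\rho\ge\log^2N$ and $\delta\ge\rho^{-\alpha}$ for some $\alpha>0$, then $\mathcal E^{\rm Ind}(\epsilon,\sigma,\delta)=\Theta(\rho+\ell)$, with constants depending only on $\alpha$.*

*Proof:* For a), use $\Phi\le\rho\lambda/\log2$. For b), we have $n\le2\sqrt\rho$ and $2\le\lambda\le(1+\alpha)\log\rho$. Hence $\Gamma\ge\sqrt\rho$ and $\Phi\le2(1+\alpha)\rho$. ∎

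In case a), feasibility costs only a constant factor over bisection. In case b) with $\sigma=0$, the whole class of [5] needs $\Theta(P/(\mu\epsilon))$ bits, a factor of order $N$ fewer than in Theorem 1. By Theorems 1 and 2, this saving requires both individual prices and randomness.

### B. Lower Bounds for Randomized Schemes

The adversary in Lemma 2-c) guesses which users are about to move, and this is too costly when $N$ is large. It is then better to guess only how many users have already moved.

**Lemma 5.** *With $S$ and $K$ as in Lemma 2, suppose that $N\ge(2KS)^2$, and put $\gamma=\min\{1,(\log N)/(2S)\}$. Then*
$$\delta\ge\frac{(\gamma/30)^K}{2S\log_2N}.$$

*Proof:* See Appendix B-B. ∎

### C. Upper Bounds for Randomized Schemes

By Lemma 4, it suffices to find a $2a$-clearing price for $a=h/10$. We first locate a short price interval and then search inside it. For a constant $A\ge1$ to be chosen later, set
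$$\kappa=A\left(\lambda+\frac n\rho\right),\qquad J=\lceil10\rho\kappa\rceil,\qquad\eta=\frac P{\mu J}\le\frac a\kappa,$$
$$g=\left\lceil\tfrac14\log\Gamma\right\rceil,\qquad H=\lceil14e^g\rceil,\qquad W=gH,\qquad\bar\tau=W\lceil\log_2(2N)\rceil .$$

The first stage uses the grid $\pi_j=P(1-j/J)$, $j=0,\dots,J$. Each user independently draws an integer delay $\tau_i\in[-\bar\tau,\bar\tau]$, with $\Pr[\tau_i=k]$ proportional to $2^{-|k|/W}$.

The public state consists of a clock $c$ and the index $f$ of a price floor. In state $(c,f)$, user $i$ takes the grid price with index $\min\{f,(c-\tau_i)^+\}$. Let $\Lambda_f(c)$ be the resulting load, and write $\Lambda_f(c,c')=\Lambda_f(c')-\Lambda_f(c)$.

> **SWEEP.** Start with $(c,f)=(-\bar\tau,J)$. While $c<f+\bar\tau$, measure $\Lambda_f$ at $c$, $c-1$ and $c-W$, put $s=C-\Lambda_f(c)$, and broadcast the first applicable move.
>
> - **Jump.** If $s>a$ and $s\ge\Lambda_f(c-W,c)+a/2$, set $c\leftarrow c+g$.
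> - **Step.** If $s>a$ and $s\ge6\Lambda_f(c-1,c)+a/2$, set $c\leftarrow c+1$.
> - **Retreat.** Otherwise, set $f\leftarrow\min\{f,c+\bar\tau\}-1$.

Each move takes $\mathcal O(1)$ one-bit iterations. The users with small delays give early warning of the others' demand. If the load is growing too quickly to continue, then enough demand is still to come that the lowest price in use can be discarded. The clock never restarts, so the costs of exploring prices and exploring users add rather than multiply.

In the next two lemmas, the constants do not depend on $A$.

**Lemma 6.** *Suppose that $C>a$. Except with probability $\mathcal O(\rho^2\kappa^2)e^{-\kappa/144}$,* SWEEP *causes no overload and stops after $\mathcal O(J/g+Wn)$ moves. At that point $X(\pi_f)\le C$, and either $f=J$ or $X(\pi_{f+1})\ge C-a$.*

*Proof:* See Appendix B-C. ∎

About $\log N$ bisection steps remain. Checking each midpoint on samples of doubling size would cost $\mathcal O(\log^2N)$ bits in total. We save a logarithm by making provisional comparisons and confirming them in batches.

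**Lemma 7.** *Suppose that $u_0-v_0=\mu\eta$, $X(u_0)\le C$ and $X(v_0)\ge C-a$. Then a $2a$-clearing price can be found without overload in $\mathcal O(\log N)$ one-bit iterations, except with probability $\mathcal O(\log N)e^{-\kappa/160}$.*

*Proof:* See Appendix B-D. ∎

## V. CONCLUSIONS

Primal feasible search with a common price takes $\Theta(NP/(\mu\epsilon))$ bits. If users may decode different prices, then headroom reduces the dependence on $1/\epsilon$ to a logarithm, and a small failure probability does the same for $N$. Neither improvement changes the channel or the measurement.

Our bounds match for $\delta\le\rho^{-3}$ and in the ranges of Corollary 1. The remaining range of $\delta$ is open, as are the corresponding questions for noisy measurements and for several coupled resources.

## APPENDIX A: AUXILIARY LEMMAS

**Lemma 8.** *If $u$ is $a$-clearing, then $\|\mathbf x(u)-\mathbf x^\star\|\le a$.*

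*Proof:* We have $u\ge p^\star$, so $\mathbf x(u)\le\mathbf x^\star$ coordinatewise. If $u=0$, the vectors are equal. Otherwise their distance is at most $X(p^\star)-X(u)\le C-X(u)\le a$. ∎

**Lemma 9.** *a) Let $(V_i,V_i')\in[0,B]^2$ be independent pairs with $\mathbb EV_i'\ge3\,\mathbb EV_i$. Then, for $y\ge0$,*
$$\Pr\Big[\sum_iV_i>\sum_iV_i'+y\Big]\le e^{-y/(2B)}.$$

*b) Let $Z$ be a sum of independent variables in $[0,B]$, and let $\zeta>0$. If $\mathbb EZ\le\zeta/4$, then $\Pr[Z>\zeta]\le e^{-\zeta/(10B)}$. If $\mathbb EZ\ge7\zeta/4$, then $\Pr[Z\le\zeta]\le e^{-\zeta/(10B)}$.*

*Proof:* Scale so that $B=1$. By convexity, $e^{\pm v}\le1+(e^{\pm1}-1)v$ on $[0,1]$. Therefore
$$e^{(v-v')/2}\le\tfrac12(e^v+e^{-v'})\le1+\tfrac12\big((e-1)v-(1-e^{-1})v'\big).$$
This gives $\mathbb Ee^{(V_i-V_i')/2}\le1$ in a). In b), the convexity bound gives $\mathbb Ee^{\pm Z}\le\exp((e^{\pm1}-1)\mathbb EZ)$. Both parts now follow from Markov's inequality. ∎

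## APPENDIX B: PROOFS FOR SECTION IV

### A. Proof of Theorem 3

*Upper bound.* The supplier first measures $C$ at price $P$. If $C\le a$, then $P$ is $a$-clearing. Otherwise run SWEEP. If it ends with $f=J$, output price zero. If not, apply Lemma 7 with $v_0=\pi_{f+1}$ and $u_0=\pi_f$. A run that exceeds the stated length or reaches $f<0$ is stopped and counted as a failure.

Since $\log N\le\rho\kappa$ and $\kappa\ge A\lambda$, the failure probability is at most
$$\mathcal O(\rho^2\kappa^2)e^{-\kappa/160}\le\mathcal O(\rho^2)(\delta/\rho)^{A/320}.$$
Fix an absolute constant $A$ for which this is at most $\delta/4$.

We then have $J=\mathcal O(n\Gamma)$ and $W=\mathcal O(\Gamma^{1/4}\log\Gamma)=\mathcal O(\Gamma/\log\Gamma)$. The number of bits is therefore
$$\mathcal O\Big(\frac Jg+Wn\Big)=\mathcal O\Big(\frac{n\Gamma}{\log\Gamma}\Big)=\mathcal O\Big(n+\frac{\rho\lambda}{\log\Gamma}\Big).$$
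Use either this procedure or that of Lemma 3, whichever is shorter, in Lemma 4. As $n\le\ell$, the total is $\mathcal O(\Phi+\ell)$.

*Lower bound.* Lemma 2 gives $b=\Omega(\rho+\ell)$. Suppose that $\delta\le\rho^{-3}$. It remains to prove $S=\Omega(\Phi)$. If $K>N$, then (3) gives $S=\Omega(N\rho)$. For $K\le N$, we claim that
$$\log\frac1\delta\le2\log\rho+\mathcal O\Big(\frac S\rho\log\Big(2+\frac Sn\Big)\Big). \tag{4}$$

Suppose first that $N<(2KS)^2$. Since $K\le4S$ and $\rho\le6S$, we have $n=\mathcal O(\log S)$. Thus $\log(17NS)=\mathcal O(\log S)=\mathcal O(\log(2+S/n))$, and (4) follows from (2) and (3).

Suppose next that $N\ge(2KS)^2$. Then $N\ge\rho$, so $n\le2\log N$ and $\log(30/\gamma)=\mathcal O(\log(2+S/n))$. Lemma 2 gives $\log N=\mathcal O(S)$ and $S/\rho\ge1/6$, so
$$\log(2S\log_2N)\le2\log S+\mathcal O(1)\le2\log\rho+\mathcal O(S/\rho).$$
Now (4) follows from Lemma 5 and (3).

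Because $\delta\le\rho^{-3}$, we have $\log(1/\delta)-2\log\rho\ge\lambda/4$. Hence (4) gives $\rho\lambda=\mathcal O(S\log(2+S/n))$. Either $S\ge\rho\lambda$, or $\log(2+S/n)\le\log\Gamma$. In both cases $S=\Omega(\rho\lambda/\log\Gamma)$. ∎

### B. Proof of Lemma 5

Use the problems with $C=3h$ from the proof of Lemma 2. For $t=-1,\dots,S-1$, put $\vartheta_t=P-(t+1)P/(2S)$.

Draw $t\in\{0,\dots,S-1\}$ and $k\in\{1,\dots,\lfloor\log_2N\rfloor\}$ uniformly, independently of each other and of the seed. Make each user *active* independently with probability $q=\gamma2^{-k}$. Active users get threshold $\vartheta_{t-1}$, and the others get threshold zero. The probability that the resulting problem is in $\mathcal R^\sigma$ and the scheme fails on it is at most $\delta$. We bound this probability from below.

**Step 1: Find an iteration in which many users cross.** Fix a descending seed, and let $\mathcal A_t=\{i:z_i(t)<\vartheta_t\}$. Then $\mathcal A_{-1}$ is empty and $|\mathcal A_{S-1}|>N/2$. If $|\mathcal A_t|\le(1+\gamma)|\mathcal A_{t-1}|+K$ held for all $t$, we would have
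$$|\mathcal A_{S-1}|\le KSe^{\gamma S}\le KS\sqrt N\le N/2 .$$
So for some $t$, the set $\mathcal F=\mathcal A_t\setminus\mathcal A_{t-1}$ has size $F\ge\gamma|\mathcal A_{t-1}|+K$. Every $i\in\mathcal F$ satisfies $p_i(t)<\vartheta_t$.

**Step 2: Guess the iteration and the scale.** Since $5\le K\le F\le N$, some admissible $k$ satisfies $K/(4F)<2^{-k}\le K/(2F)$. This pair $(t,k)$ is drawn with probability at least $1/(S\log_2N)$. For this pair, $q\le1/2$ and $q(|\mathcal A_{t-1}|+F)\le K$.

**Step 3: Produce an overload.** The probability that $\mathcal A_{t-1}$ has no active user and $\mathcal F$ has exactly $K$ is at least
$$\binom FKq^K(1-q)^{|\mathcal A_{t-1}|+F}\ge\Big(\frac{Fq}K\Big)^Ke^{-2K}\ge\Big(\frac\gamma{30}\Big)^K .$$
On this event the two largest thresholds are equal, so the problem is in $\mathcal R^\sigma$. Property (I) applies, and the load at iteration $t$ exceeds $KP/(2\mu S)>C$. Seeds are descending with probability at least $1/2$, which completes the proof. ∎

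### C. Proof of Lemma 6

The proof has three steps. We first establish three inequalities for the random load. We then deduce correctness, and finally count the moves.

**Step 1: Inequalities for the load.** We claim that, with the stated probability, the following hold for all $0\le f\le J$ and $-\bar\tau\le c<J+\bar\tau$:
$$\Lambda_f(c,c+1)\le6\Lambda_f(c-1,c)+a/2, \tag{5a}$$
$$6\Lambda_f(c-1,c)\le\Lambda_f(c,c+36)+a/2, \tag{5b}$$
$$\Lambda_f(c,c+g)\le\Lambda_f(c-W,c)+a/2. \tag{5c}$$

First let the delays range over all integers, with the same weights $2^{-|k|/W}$. Then $\Pr[|\tau_i|>\bar\tau]\le2^{-\bar\tau/W}\le1/(2N)$. The true law is obtained by conditioning on an event of probability at least $1/2$, which at most doubles any failure probability. For the untruncated law, every nonnegative function $Q$ satisfies
$$\mathbb EQ(\tau_i+k)\ge\tfrac12\,\mathbb EQ(\tau_i)\qquad\text{for }|k|\le W. \tag{6}$$

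Fix $(c,f)$, and let $\phi_i(r)=x_i(\pi_{\min\{f,r^+\}})$ for $r\in\mathbb Z$. Then $\Lambda_f(c)=\sum_i\phi_i(c-\tau_i)$, and every unit increment of $\phi_i$ lies in $[0,\eta]$.

In (5a) and (5b), let $V_i$ and $V_i'$ be user $i$'s contributions to the load terms on the left and right. They lie in $[0,36\eta]$. Since $W\ge36$, inequality (6) gives $\mathbb EV_i'\ge3\,\mathbb EV_i$. By Lemma 9-a), each of the two inequalities fails with probability at most $e^{-\kappa/144}$.

For (5c), a single user may contribute $W\eta$ to the right side, so Lemma 9 is too weak. Fix a user, drop its index, and define for $k\ge0$
$$\beta_k=\frac{\phi(c-\tau-(k-1)g)-\phi(c-\tau-kg)}\eta\in[0,g],\qquad Q_k=(1-e^{-\beta_k})\exp\Big(-\sum_{j=k+1}^{k+H}\beta_j\Big).$$
Put $\Sigma=\beta_1+\dots+\beta_H$. The user contributes $\eta\beta_0$ to the left side of (5c) and $\eta\Sigma$ to the right side. Telescoping gives
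$$1-e^{-\Sigma}=\sum_{k=1}^H(1-e^{-\beta_k})\exp\Big(-\sum_{j=k+1}^H\beta_j\Big)\ge\sum_{k=1}^HQ_k .$$
Consequently,
$$e^{\beta_0-\Sigma}=e^{-\Sigma}+e^{\beta_0}Q_0\le1-\sum_{k=1}^HQ_k+e^gQ_0 .$$
The variable $Q_k$ is $Q_0$ with $\tau$ replaced by $\tau+kg$. So (6) yields
$$\mathbb Ee^{\beta_0-\Sigma}\le1+(e^g-H/2)\,\mathbb EQ_0\le1 .$$
By independence and Markov's inequality, (5c) fails with probability at most $e^{-a/(2\eta)}\le e^{-\kappa/2}$.

Finally, $J=\mathcal O(\rho\kappa)$ and $\bar\tau=\mathcal O(n\Gamma)=\mathcal O(\rho\kappa)$. A union bound over $(c,f)$ proves the claim. We assume (5) from now on.

**Step 2: Correctness.** The load $\Lambda_f(c)$ is nondecreasing in both $c$ and $f$, and it is zero initially. The condition $\Lambda_f(c)\le C$ is preserved by a jump because of (5c), by a step because of (5a), and by a retreat because of monotonicity. The measurements at $c-1$ and $c-W$ are then feasible too.

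Consider a retreat, and put $f'=\min\{f,c+\bar\tau\}$. The functions $\Lambda_{f'}$ and $\Lambda_f$ agree at all clock values up to $c$. If $s\le a$, then $X(\pi_{f'})\ge\Lambda_{f'}(c)\ge C-a$. Otherwise $s<6\Lambda_{f'}(c-1,c)+a/2$, and (5b) gives
$$X(\pi_{f'})\ge\Lambda_{f'}(c+36)\ge\Lambda_{f'}(c)+6\Lambda_{f'}(c-1,c)-a/2>C-a .$$
Since $X(\pi_0)=0<C-a$, we have $f'\ge1$. Thus the new index $f=f'-1$ is nonnegative and satisfies $X(\pi_{f+1})\ge C-a$.

At termination $c\ge f+\bar\tau$, so $X(\pi_f)=\Lambda_f(c)\le C$. If no retreat occurred, then $f=J$.

**Step 3: Number of moves.** There are at most $(J+2\bar\tau)/g+1$ jumps. After the first retreat, $f+\bar\tau-c<2\bar\tau$, and every move reduces this quantity. So at most $2\bar\tau=\mathcal O(Wn)$ moves follow it.

It remains to count the steps before the first retreat. Put $s(c)=C-\Lambda_J(c)$, which is nonincreasing. At a step we have $s(c)>a$ while the jump condition fails, so $\Lambda_J(c-W,c)>s(c)/2$. Hence
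$$a<s(c)<2NP/\mu\qquad\text{and}\qquad s(c-W)>\tfrac32s(c).$$
Among steps whose clock values are congruent modulo $W$, the slack therefore shrinks by a factor of at least $3/2$ each time. Each residue class contains at most $1+\log_{3/2}(20N\rho)$ steps, which gives $\mathcal O(Wn)$ in total. ∎

### D. Proof of Lemma 7

Measure $s=C-X(u_0)$. If $s\le a$, output $u_0$. Otherwise define, for $p\in[v_0,u_0]$,
$$y_i(p)=\frac{x_i(p)-x_i(u_0)}s\in[0,1/\kappa],\qquad Y(p)=\sum_iy_i(p).$$
Then $X(p)\le C$ if and only if $Y(p)\le1$. We maintain an interval $[v,u]\subseteq[v_0,u_0]$ and integers $j\ge1$ and $k\ge3$ such that
$$Y(u)\le1,\qquad X(v)\ge C-a,\qquad Y(v)\le2^k,\qquad u-v\le\mu\eta2^{1-j}. \tag{7}$$
Initially $(v,u,j,k)=(v_0,u_0,1,k_0)$, where $k_0=\lceil\log_2N\rceil+1$.

**Step 1: A safe test.** For an integer $\nu>3$, put $\nu^-=\max\{\nu-j,3\}$, and put $3^-=0$. Given $p\in[v,u]$ with $Y(p)\le2^\nu$, the routine $\mathrm{TEST}(p,\nu)$ broadcasts one of two answers:

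- *low*, which asserts that $Y(p)>1$;
- *pass*, which asserts that $Y(p)\le2^{\nu^-}$.

Each call uses fresh coins. Users who are not being probed stay at $u_0$.

If $\nu=3$, each user joins one of 32 groups uniformly at random. The groups take price $p$ in turn. This reveals $Y(p)$ exactly, and the supplier answers accordingly.

If $\nu>3$, each user joins a sample with probability $q=2^{-\nu-2}$. The sample takes price $u$ and then price $p$, which reveals
$$Z=\sum_{i\text{ sampled}}\big(y_i(p)-y_i(u)\big).$$
The answer is *low* if and only if $Z>\zeta$, where $\zeta=q2^{\nu^--1}$.

In every probe, the load in excess of $X(u_0)$, divided by $s$, is a sum of independent variables in $[0,1/\kappa]$ with total mean at most $1/4$. By Lemma 9-b), the probe causes an overload with probability at most $e^{-\kappa/10}$.

By (7), the terms of $Z$ are at most $B=2^{1-j}/\kappa$. Also $\zeta\ge2^{-j-3}$, so $\zeta/B\ge\kappa/16$. If $Y(p)\le1$, then $\mathbb EZ\le q\le\zeta/4$. If $Y(p)>2^{\nu^-}$, then $\mathbb EZ\ge q(2^{\nu^-}-1)\ge7\zeta/4$. By Lemma 9-b), the assertion is false with probability at most $e^{-\kappa/160}$.

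Thus a test takes $\mathcal O(1)$ iterations and fails with probability $\mathcal O(e^{-\kappa/160})$.

**Step 2: The search.** While $2^{j-1}<N$, run the following epoch.

> 1. Set $w\leftarrow u$. Repeat $j$ times: put $p=(v+w)/2$ and call $\mathrm{TEST}(p,k)$. On *low* set $v\leftarrow p$, and on *pass* set $w\leftarrow p$.
> 2. Set $\nu\leftarrow k^-$. While $\nu>0$, call $\mathrm{TEST}(w,\nu)$. On *pass* set $\nu\leftarrow\nu^-$. On *low* set $(v,k)\leftarrow(w,\nu)$ and interrupt the epoch.
> 3. If the epoch was not interrupted, set $(u,j)\leftarrow(w,2j)$.

The users can track all these variables from the broadcast answers.

Suppose that no test has failed. After line 1, we have $Y(w)\le2^{k^-}$ and $w-v\le\mu\eta2^{1-2j}$. Line 2 maintains $Y(w)\le2^\nu$, so line 3 is reached only when $Y(w)\le1$. Hence every test meets its precondition and (7) is preserved. At termination,
$$C\ge X(u)\ge X(v)-N\eta2^{1-j}\ge C-a-\eta\ge C-2a,$$
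and we output $u$.

**Step 3: Number of tests.** There is one completed epoch for each $j=1,2,4,\dots$ below $1+\log_2N$. It uses at most $j+k_0/j+2$ tests. These numbers sum to $\mathcal O(\log N)$.

An epoch interrupted at the $r$-th test of line 2 uses $j+r\le2rj$ tests and replaces $k$ by $\max\{k-rj,3\}$. The interrupted epochs that leave $k>3$ therefore use at most $2k_0$ tests in total. At most one interruption sets $k=3$, because line 2 is empty afterwards. That epoch uses $\mathcal O(\log N)$ tests.

So there are $\mathcal O(\log N)$ tests unless one fails. A union bound on the first failure proves the lemma. ∎
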